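# Design-free estimation of the optimal eigenvalues of a large variance matrix

Claude

*Autonomous unpublished manuscript*

**Summary.** This paper gives a closed-form estimator of the eigenvalues that are best combined with the eigenvectors of a sample variance matrix. It leaves out one observation at a time, which amounts to reweighting each squared principal-component score by a complex leverage. We assume only that the $n$ observations of dimension $k$ are i.i.d. and that their one-dimensional projections have uniformly bounded fourth central moments. With sample eigenvalues near zero downweighted, the average squared error is $O(n^{-1/20})$ when $k=O(n)$, and $O(n^{-1/40}\log n)$ uniformly in $k$. The resulting matrix attains the oracle risk per dimension, up to a polynomially small term and a multiple of the expected fraction of small nonzero sample eigenvalues. That fraction is also polynomially small if $k$ and $n$ are of the same order and the projections have bounded densities. No rule based on the sample eigenvalues alone attains the oracle risk over this class.

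**Keywords:** Variance matrices, sample splitting, leverage, nonlinear shrinkage, oracle inequality.

## 1 Introduction

When the dimension $k$ is comparable to the sample size $n$, the eigenvalues of the sample variance matrix are poor guides to the true variances of its principal components. A common remedy keeps the sample eigenvectors $\widehat p_j$ and replaces the eigenvalues. Under squared error, the best replacements are $d_j:=\widehat p_j'\Sigma\widehat p_j$. These *oracle eigenvalues* depend on the unknown variance matrix $\Sigma$. We ask how well they can be estimated without a model for the data.

One approach splits the sample. Abadir, Distaso, and Žikeš (2014), henceforth ADZ, compute eigenvectors from $m$ observations, measure the variances along them with the other $n-m$, and average over splits. Their theory is design-free, needing only an i.i.d. sample with four moments. Its main conclusion, their Propositions 3–5, identifies the best order of $m$ when $k=o(\sqrt n)$. Lam (2016) shows that a variant with $m/n\to1$ is as efficient as the oracle when $k$ is proportional to $n$, for linear transformations of independent components, possibly with added factors. Lamrani, Bongiorno, and Potters (2025) and Lamrani, Collins, and Bouchaud (2025) study the best split in specific random matrix models. Bartz (2016) documents the instability of plain leave-one-out splitting.

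A second approach uses random matrix theory. Ledoit and Péché (2011) find the limit of local averages of the $d_j$ as a function of the sample spectrum, and Ledoit and Wolf (2012, 2020) estimate that function. Ding, Li, and Yang (2024) and Lin and Pan (2024) treat the individual $d_j$, the latter with rates much faster than ours. All of these results assume independent components. The local laws of Fan, Ma, Paquette, and Wang (2026) allow dependence, but require quadratic forms in an observation to concentrate. This fails for the multivariate Student $t$ and for many mixtures.

In this paper, we estimate the individual $d_j$ at a polynomial rate under a fourth-moment bound alone, for sample eigenvalues that are not close to zero. To our knowledge, no such rate has been published. The result improves on ADZ in two respects. The restriction $k=o(\sqrt n)$ is removed, and the benchmark is the best choice of eigenvalues rather than the best choice of $m$. The estimator keeps the form of theirs but changes its second step. It needs one eigendecomposition and no resampling.

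The guarantees have limits. Our moment bound is uniform over directions, so it excludes factors whose variance grows with $k$. Small nonzero sample eigenvalues contribute a separate term to the risk. We do not claim that our exponents are optimal.

Section 2 defines the estimator and states its properties. Section 3 compares it with existing estimators, and Section 4 lists what remains open. All proofs are in the Appendix.

## 2 The leverage-corrected estimator

We first describe the benchmark and motivate the correction. We then fix the tuning constants and give the results.

### 2.1 The setup and the idea behind the correction

Let $x_1,\dots,x_n$, with $n\ge3$, be i.i.d. copies of $x\in\mathbb R^k$, which has unknown mean $\mu$ and variance matrix $\Sigma$. Our assumption is that, for some $K\ge1$,

$$
\mathrm E\,(v'(x-\mu))^4\le K\quad\text{for every unit vector }v. \tag{1}
$$

The estimator does not use $K$. Throughout, $C$ denotes constants that depend only on $K$.

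With $y_i:=x_i-\bar x$, write

$$
\widehat\Sigma:=\frac1n\sum_{i=1}^ny_iy_i'=\widehat P\widehat\Lambda\widehat P',
$$

where the orthogonal matrix $\widehat P$ has columns $\widehat p_j$ and $\widehat\Lambda$ has ordered diagonal elements $\widehat\lambda_j$. The data do not distinguish directions in the null space of $\widehat\Sigma$, so these receive a common eigenvalue. The oracle is $\Sigma^\circ:=\widehat PD^\circ\widehat P'$, where $D^\circ$ is diagonal. Its $j$-th element is $d_j$ if $\widehat\lambda_j>0$, and otherwise the average of the $d_j$ over the null space. For every diagonal $D$ that is constant on the null space,

$$
\|\widehat PD\widehat P'-\Sigma\|_F^2=\|\Sigma^\circ-\Sigma\|_F^2+\|D-D^\circ\|_F^2, \tag{2}
$$

where $\|\cdot\|_F$ is the Frobenius norm. We use ADZ's criterion $\mathrm R_2(A):=\mathrm E\|A-\Sigma\|_F^2$.

The sample eigenvalue $\widehat\lambda_j=n^{-1}\sum_i(\widehat p_j'y_i)^2$ misses $d_j$ because each observation has helped to choose $\widehat p_j$. To undo this, take a nonreal $z$ and define

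$$
h_i(z):=\frac{y_i'(\widehat\Sigma-zI)^{-1}y_i}{n-1},\qquad
\ell_j(z):=\frac1n\sum_{i=1}^n\frac{(\widehat p_j'y_i)^2}{|1-h_i(z)|^2}. \tag{3}
$$

The matrix $\widehat\Sigma_{(i)}:=\widehat\Sigma-y_iy_i'/(n-1)$ does not depend on $x_i$. The Sherman–Morrison formula gives $h_i(z)\ne1$ and

$$
\frac{\widehat p_j'y_i}{1-h_i(z)}=(\widehat\lambda_j-z)\,\widehat p_j'(\widehat\Sigma_{(i)}-zI)^{-1}y_i. \tag{4}
$$

Thus $\ell_j(z)$ averages over all splits with $m=n-1$. In each split, the omitted observation is filtered through the resolvent of the others, which emphasizes all their eigenvectors with eigenvalues near $z$. It is not projected on a single one of them.

Dividing by one minus a leverage is the familiar leave-one-out device of regression (Allen, 1974). If every $h_i$ is replaced by the average leverage, and $z$ is close to $\widehat\lambda_j$, then (3) becomes the Ledoit–Péché formula in the regularized form used by Bun, Bouchaud, and Potters (2017) and Benaych-Georges (2022). Keeping the leverages separate lets $\ell_j$ depend on which observations load on $\widehat p_j$. This matters because $d_j$ need not be a smooth function of $\widehat\lambda_j$.

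### 2.2 Properties of the eigenvalue estimates and of the matrix estimator

Let $\eta:=n^{-3/20}$ and $z_l:=(l+\mathrm i)\eta$ for $l=0,1,\dots$, where $\mathrm i^2=-1$. Put $f_j:=\eta^2/(\widehat\lambda_j^2+\eta^2)$ and

$$
\check\lambda_j:=\min\Big\{\ell_j\big(z_{\lceil\widehat\lambda_j/\eta\rceil}\big),\ \log n\Big\},\qquad
\check\lambda_0:=\min\Big\{\frac{\sum_jf_j\ell_j(z_0)}{\sum_jf_j},\ \log n\Big\}. \tag{5}
$$

For a threshold $\delta\in(0,1]$, the matrix estimator is

$$
\check\Sigma_\delta:=\sum_{\widehat\lambda_j>\delta}\check\lambda_j\,\widehat p_j\widehat p_j'+\check\lambda_0\sum_{\widehat\lambda_j\le\delta}\widehat p_j\widehat p_j'. \tag{6}
$$

**Proposition 1.** *For any $k$, the matrix $\check\Sigma_\delta$ is positive definite unless all the observations coincide.*

To state the main result, let

$$
c:=\max\{1,k/n\},\qquad r_{n,k}:=\min\{c\,n^{-1/20},\ n^{-1/40}\log n\}.
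$$

**Proposition 2.** *Under (1), for all $k\ge1$ and $n\ge3$,*

$$
\frac1k\,\mathrm E\sum_{j=1}^k\min\{\widehat\lambda_j,1\}^2\,(\check\lambda_j-d_j)^2\le C\,r_{n,k}.
$$

The targets here are the realized $d_j$, not smoothed or monotone versions of them. Nothing is assumed about gaps, multiplicities, or a limiting spectrum, and scalar matrices need no separate treatment.

For the whole matrix, let $N_\delta$ be the observed number of sample eigenvalues in $(0,\delta]$. Zero eigenvalues are not counted.

**Proposition 3.** *Under (1), for all $k\ge1$, $n\ge3$ and nonrandom $\delta\in(0,1]$,*

$$
\frac{\mathrm R_2(\check\Sigma_\delta)-\mathrm R_2(\Sigma^\circ)}k
=\frac{\mathrm E\|\check\Sigma_\delta-\Sigma^\circ\|_F^2}k
\le C(\delta^{-2}+\log n)\,r_{n,k}+C\,\frac{\mathrm EN_\delta}k.
$$

For example, if $k=O(n)$ and $\mathrm EN_\delta/k=O(n^{-1/20})$ for a fixed $\delta$, the bound is $O(n^{-1/20}\log n)$. A density condition controls the last term even when $k=n$.

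**Proposition 4.** *Assume (1), and that $v'x$ has a density bounded by $K$ for every unit vector $v$. Then $\mathrm EN_\delta\le1+Cn\delta^{1/3}$. If also $n/K\le k\le Kn$ and $\delta=n^{-3/140}$, then*

$$
k^{-1}\mathrm R_2(\check\Sigma_\delta)\le k^{-1}\mathrm R_2(\Sigma^\circ)+Cn^{-1/140}.
$$

The two distributional conditions hold for the multivariate $t(5)$ when the eigenvalues of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$. They also hold for any mixture of normal distributions with a common mean whose variance matrices have their eigenvalues in such a set.

The proof of Proposition 2 has the following outline. The covariance between two leave-one-out terms could be large enough to destroy consistency. Once the filtered observations are normalized to unit length, its leading part is a harmonic function of $z$. This function is bounded below, because a variance cannot be negative, and contour integration bounds its averages. It therefore cannot be large at many grid points $z_l$. This argument takes the place of the usual regularity assumptions on the spectrum.

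## 3 Comparison with existing estimators

### 3.1 Sample splitting

Every ADZ estimator has the form $\widehat PD\widehat P'$, whatever the value of $m$, the number of resamples, or the rule that selects them. If $\widehat\Sigma$ is nonsingular, (2) shows that its loss is at least that of $\Sigma^\circ$. If $\widehat\Sigma$ is singular, let the basis of its null space be drawn uniformly at random, given the data and $D$. Jensen's inequality and (2) then give the same ordering of risks. Hence $\check\Sigma_\delta$ is as precise as the best ADZ estimator, up to the remainder in Proposition 3.

The gain is in high dimensions. Under (1), $\mathrm R_2(\widehat\Sigma)\le Ck^2/n$. For $k\le n^{19/20}$, the sample variance matrix is therefore already within our remainder of the oracle. Our bounds do not replace ADZ's finer expansions for small $k$.

### 3.2 Nonlinear shrinkage

Suppose that $x-\mu=\Sigma^{1/2}w$, where the components of $w$ are i.i.d. from a fixed standardized law with four moments. Suppose also that the eigenvalues of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$, and that $k/n$ has a finite positive limit. Then (1) holds. Each $\widehat\lambda_j$ is at least $\lambda_{\min}(\Sigma)$ times its counterpart for $w$, so the Marchenko–Pastur law gives $\mathrm EN_\delta/k\to0$ for $\delta=1/\log n$. Thus $\check\Sigma_\delta$ asymptotically attains the oracle risk per dimension in the standard model for nonlinear shrinkage.

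Outside that model, the sample spectrum also reflects the dependence between components (El Karoui, 2009). The next result shows that information beyond the spectrum is then necessary.

**Proposition 5.** *There is an absolute constant $c_0>0$ with the following property. Let $k=n-1\ge2$, and let the diagonal matrix $D$ be any measurable function of $\widehat\Lambda$. Then some distribution satisfying the moment and density conditions of Proposition 4, with $K=7$, has*

$$
k^{-1}\mathrm R_2(\widehat PD\widehat P')\ge k^{-1}\mathrm R_2(\Sigma^\circ)+c_0.
$$

## 4 Conclusion

Under a fourth-moment bound alone, a leverage correction recovers the oracle eigenvalues at a polynomial rate in mean square, away from the bottom of the sample spectrum. This carries the design-free approach of ADZ into dimensions where the choice of eigenvalues has a first-order effect on the risk per dimension.

We have not determined the best exponent, nor whether another estimator can remove the term in $N_\delta$ at a polynomial rate under (1) alone. The bandwidth and the cap in (5) were chosen for the proof and are not scale-equivariant. Their practical calibration has not been studied here.

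## Appendix: Proofs

**Proof of Proposition 1.** If $\widehat\lambda_j>0$, then some $\widehat p_j'y_i\ne0$, so $\ell_j(z)>0$ for every nonreal $z$. At least one such $j$ exists. Hence all the eigenvalues in (6) are positive. □

**Preliminaries.** By location invariance, take $\mu=0$. The left sides in Propositions 2 and 3 are at most $(\log n)^2+K$. It is therefore enough to treat $n\ge n_0(K)$, which we assume in the lemmas and in those two proofs. In particular, $0\le d_j\le\sqrt K\le\log n$.

Let $\|\cdot\|$ be the Euclidean or operator norm, $\|\cdot\|_{\rm tr}$ the trace norm, and $^*$ the conjugate transpose. Let $\mathrm E_i$ integrate over $x_i$ only. For $s:=\operatorname{Im}z>0$, put

$$
\nu:=\frac{n-1}n,\quad S:=\frac1n\sum_ix_ix_i',\quad S_i:=S-\frac{x_ix_i'}n,\quad G_i:=(S_i-zI)^{-1}.
$$

For real positive semidefinite $A$ and complex $v$, condition (1) and Minkowski's inequality give

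$$
\mathrm E(x_1'Ax_1)^2\le K(\operatorname{tr}A)^2,\qquad \mathrm E|v'x_1|^4\le K\|v\|^4. \tag{7}
$$

For such an $A$ and a real vector $x$, let $R:=(A-zI)^{-1}$, $R^+:=(A+xx'/n-zI)^{-1}$ and $a(x):=(1+x'Rx/n)^{-1}$. Then

$$
R^+=R-\frac{a(x)}nRxx'R,\qquad R^+x=a(x)Rx,\qquad \frac{x'R^+x}n=1-a(x), \tag{8}
$$

$$
\operatorname{Im}R=sR^*R,\qquad\|R\|\le\frac1s,\qquad|a(x)|\le\frac{|z|}s,\qquad|a(x)|\,\|Rx\|^2\le\frac ns. \tag{9}
$$

The last two bounds follow from $\operatorname{Im}(z/a(x))\ge s$ and $\operatorname{Im}(1/a(x))=s\|Rx\|^2/n$.

Define

$$
T:=n^{1/36},\quad\mathcal D:=\{z:s\ge\eta/2,\ |z|\le2T\},\quad\theta:=\frac{|z|}{ns^2},\quad\varepsilon:=\sqrt{Kn}\,\theta.
$$

Since $\sqrt n\,\eta^3=n^{1/20}$, we have, uniformly on $\mathcal D$,

$$
\varepsilon\le CTn^{-1/5},\qquad\varepsilon/s\le Cn^{-1/45},\qquad n\theta^{3/2}\to0,\qquad|z|\theta/s\to0. \tag{10}
$$

**Lemma 1.** *Let the real vector $x$ and the real positive semidefinite matrix $A_0$ be nonrandom. For $z\in\mathcal D$ and $1\le N\le n$, let $\chi:=n^{-1}x'(A_0+n^{-1}\sum_{i\le N}x_ix_i'-zI)^{-1}x$. Then*

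$$
\mathrm E|\chi-\mathrm E\chi|^2\le4\varepsilon^2(\operatorname{Im}\mathrm E\chi)^2.
$$

*Proof.* Let $\chi_i$ be the same quantity with $x_i$ omitted. The Efron–Stein inequality (Boucheron, Lugosi, and Massart, 2013, Theorem 3.1) gives

$$
\mathrm E|\chi-\mathrm E\chi|^2\le\sum_{i\le N}\mathrm E|\chi-\chi_i|^2\le n\,\mathrm E|\chi-\chi_1|^2=:\sigma^2.
$$

Let $R$ be the resolvent in $\chi_1$. Then $|\chi-\chi_1|=|a(x_1)||x_1'Rx|^2/n^2$ and $\|Rx\|^2=n\operatorname{Im}\chi_1/s$. By (7) and (9), $\sigma^2\le\varepsilon^2\,\mathrm E(\operatorname{Im}\chi_1)^2$. The triangle inequality now yields $\sigma\le\varepsilon(\operatorname{Im}\mathrm E\chi+2\sigma)$, and $\varepsilon\le1/4$ by (10). □

From now on, $R$ and $a(\cdot)$ refer to $A=n^{-1}\sum_{i\ge3}x_ix_i'$, and $a_i:=a(x_i)$ for $i=1,2$. The next lemma takes the imaginary part of an approximate self-consistent equation. This device is borrowed from the theory of Dyson equations; see Ajanki, Erdős, and Krüger (2019).

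**Lemma 2.** *If $c\le n^{1/40}\log n$ and $z\in\mathcal D$, then $\mathrm E|1-a_1|^2\le Ck/n$ and*

$$
\operatorname{tr}\operatorname{Im}\mathrm EG_1\le ks/|z|^2+C\sqrt{nk}/|z|. \tag{11}
$$

*Proof.* Let $\Gamma:=\mathrm ER$ and $J:=\operatorname{Im}\Gamma$, which is positive definite. For fixed $x$, let $\alpha(x):=\mathrm Ea(x)$, $\chi(x):=x'Rx/n$ and $\gamma(x):=x'\Gamma x/n$. Lemma 1, with $A_0=xx'/n$ and with $A_0=0$, gives

$$
\mathrm E|a(x)-\alpha(x)|^2\le4\varepsilon^2(\operatorname{Im}\alpha(x))^2,\qquad
\mathrm E|\chi(x)-\gamma(x)|^2\le4\varepsilon^2(\operatorname{Im}\gamma(x))^2. \tag{12}
$$

Put $V:=\mathrm E|1-\alpha(x_1)|^2$, which is finite by (9). Then $\mathrm E|a_1-\alpha(x_1)|^2\le4\varepsilon^2V$, so it suffices to bound $V$.

Fix $x\ne0$. By (12) and Chebyshev's inequality, some outcome has both $|a-\alpha|\le|\operatorname{Im}\alpha|/2$ and $|\chi-\gamma|\le\operatorname{Im}\gamma/2$. Evaluate the identity $|1-a|^2=|\operatorname{Im}a|\,|\chi|^2/\operatorname{Im}\chi$ at that outcome. It gives

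$$
|1-\alpha|^2\le27\,|\operatorname{Im}\alpha|\frac{|\gamma|^2}{\operatorname{Im}\gamma}\le\frac{27}n|\operatorname{Im}\alpha|\;x'\Gamma J^{-1}\Gamma^*x,
$$

where the second step uses $|x'\Gamma x|^2\le(x'Jx)(x'\Gamma J^{-1}\Gamma^*x)$. With $Q:=\mathrm E[|\operatorname{Im}\alpha(x_1)|x_1x_1']$, it follows that

$$
V\le\frac{27}n\operatorname{tr}(J^{-1}\Gamma^*Q\Gamma). \tag{13}
$$

Exchangeability and (8) give

$$
I+z\,\mathrm EG_2=\mathrm E[S_2G_2]=\nu\,\mathrm E[a_1x_1x_1'R]. \tag{14}
$$

Expanding $G_2$ by (8), we obtain $(\nu\,\mathrm E[\alpha(x_1)x_1x_1']-zI)\Gamma=I-\mathcal E$, where

$$
\mathcal E:=\nu\,\mathrm E[(a_1-\alpha(x_1))x_1x_1'R]+\frac zn\mathrm E[a_1Rx_1x_1'R].
$$

For complex $v,w$, we have $\mathrm E\|Rw\|^2=w^*Jw/s$. Hence (7), (9) and Cauchy–Schwarz give

$$
|v^*\mathcal Ew|\le\omega\|v\|(w^*Jw/s)^{1/2},\qquad\omega:=\sqrt K(2\varepsilon\sqrt V+|z|\theta).
$$

Take $v=\Gamma w$. Multiply the equation for $\Gamma$ by $v^*$ on the left and $w$ on the right, and take imaginary parts. As $\operatorname{Im}\alpha\le0$,

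$$
\nu\,v^*Qv+s\|v\|^2\le w^*Jw+|v^*\mathcal Ew|\le\Big(1+\frac{\omega^2}{4s^2}\Big)w^*Jw+s\|v\|^2.
$$

Thus $\nu\,\Gamma^*Q\Gamma\preceq(1+\omega^2/(4s^2))J$. By (13) and (10),

$$
V\le C\frac kn\big(1+n^{-2/45}V\big).
$$

Since $c\,n^{-2/45}\to0$, the last term can be absorbed, and $V\le Ck/n$. Finally, the trace of (14) reads $z\operatorname{tr}\mathrm EG_2=-k+(n-1)\mathrm E(1-a_1)$, which gives (11). □

For a nonrandom real function $g$ with $\|g\|_2^2:=\mathrm Eg(x_1)^2<\infty$, define

$$
U_i:=g(x_i)\frac{G_ix_ix_i'G_i^*}{\|G_ix_i\|^2},\qquad Z_z(g):=\frac1n\sum_i(1-\mathrm E_i)U_i.
$$

Here and below, normalized quantities are set to zero when $x_i=0$. For fixed real $x,y$, define also

$$
F_z(x,y):=\frac{2(n-1)}{n^2}\mathrm E[a(x)a(y)(x'Ry)^2],\qquad
q_z(g):=\operatorname{Re}\mathrm E[g(x_1)g(x_2)F_z(x_1,x_2)].
$$

The next proof starts by expressing the covariance of two folds through the effect of one observation on the other, as in stability analyses of cross-validation (Kale, Kumar, and Vassilvitskii, 2011).

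**Lemma 3.** *For $z\in\mathcal D$,*

$$
0\le n\,\mathrm E\|Z_z(g)\|_F^2\le2\|g\|_2^2+q_z(g). \tag{15}
$$

*If also $c\le n^{1/40}\log n$, then $\mathrm E|F_z(x_1,x_2)|^2\le Cc/s^2$.*

*Proof.* Equip random Hermitian matrices with the inner product $\langle A,B\rangle:=\mathrm E\operatorname{tr}(AB)$ and its norm $\|\cdot\|_{L^2}$. The maps $\mathrm E_1,\mathrm E_2$ are commuting orthogonal projections, and $\|U_1\|_{L^2}\le\|g\|_2$. Therefore

$$
n\,\mathrm E\|Z_z(g)\|_F^2\le\|g\|_2^2+(n-1)\langle(1-\mathrm E_2)U_1,(1-\mathrm E_1)U_2\rangle. \tag{16}
$$

Put

$$
e_i:=\frac{Rx_i}{\|Rx_i\|},\quad\beta:=e_1^*e_2,\quad\zeta_{12}:=|x_2'e_1|,\quad\tau_{12}:=\frac{a_2\|Rx_2\|\,x_2'e_1}n,
$$

and define $\zeta_{21},\tau_{21}$ symmetrically. Since $R^*R=\operatorname{Im}R/s$, the number $\beta$ is real and $|\beta|\|Rx_2\|\le\zeta_{12}/s$. By (9) and (7),

$$
|\tau_{12}|^2\le\theta\zeta_{12}^2,\qquad|\tau_{12}\beta|\le\theta\zeta_{12}^2,\qquad\mathrm E_2\zeta_{12}^4\le K. \tag{17}
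$$

By (8), $G_1x_1=\|Rx_1\|w$ with $w:=e_1-\tau_{12}e_2$. When $x_1\ne0$, normalizing $ww^*$ to unit trace changes it in Frobenius norm by $|1-\|w\|^2|\le3\theta\zeta_{12}^2$. Consequently, with

$$
B_{12}:=-g(x_1)(\tau_{12}e_2e_1^*+\overline{\tau_{12}}\,e_1e_2^*),
$$

we have

$$
\|U_1-g(x_1)e_1e_1^*-B_{12}\|_F\le4\theta|g(x_1)|\zeta_{12}^2.
$$

Moreover, $\mathrm E_2[\tau_{12}e_2]=n^{-1}R\,\mathrm E_2[a_2x_2x_2']e_1$ has norm at most $\sqrt K\theta$. The matrix $g(x_1)e_1e_1^*$ does not depend on $x_2$. Together with (17), these facts give

$$
\|(1-\mathrm E_2)U_1-B_{12}\|_{L^2}\le C\theta\|g\|_2,\qquad\|B_{12}\|_{L^2}\le C\theta^{1/2}\|g\|_2.
$$

The same bounds hold with the indices exchanged. So the inner product in (16) is within $C\theta^{3/2}\|g\|_2^2$ of $\langle B_{12},B_{21}\rangle$. Direct multiplication yields

$$
\operatorname{tr}(B_{12}B_{21})=2g(x_1)g(x_2)\operatorname{Re}\big(\tau_{12}\tau_{21}+\beta^2\tau_{12}\overline{\tau_{21}}\big).
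$$

By (17) and Cauchy–Schwarz, the part containing $\beta^2$ has expected absolute value at most $2\theta^2\,\mathrm E[g(x_1)^2\zeta_{12}^4]\le2K\theta^2\|g\|_2^2$. In the other part, $\tau_{12}\tau_{21}=a_1a_2(x_1'Rx_2)^2/n^2$. The right side of (16) is therefore at most

$$
(1+Cn\theta^{3/2})\|g\|_2^2+q_z(g),
$$

and (10) proves (15).

For the last claim, (9) gives $|a_1||x_1'Rx_2|^2\le n\zeta_{12}^2/s$, and symmetrically for $a_2$. By Jensen's inequality and Cauchy–Schwarz,

$$
\mathrm E|F_z(x_1,x_2)|^2\le\frac4{s^2}\mathrm E\big[|a_1|\zeta_{12}^2\,|a_2|\zeta_{21}^2\big]\le\frac4{s^2}\mathrm E\big[|a_1|^2\zeta_{12}^4\big]\le\frac{4K}{s^2}\mathrm E|a_1|^2.
$$

Lemma 2 gives $\mathrm E|a_1|^2\le Cc$. □

**Lemma 4.** *Let $c\le n^{1/40}\log n$ and $L:=\lceil n^{1/10}\rceil$, and let $l_0$ be an integer with $0\le l_0\eta\le T$. For any nonrandom real functions $g_l$ with $\|g_l\|_2\le1$,*

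$$
\sum_{l=l_0+1}^{l_0+L}n\,\mathrm E\|Z_{z_l}(g_l)\|_F^2\le C\sqrt c\,L^2.
$$

*Proof.* Take an orthonormal basis $\varphi_1,\dots,\varphi_{L'}$ of the span of these $g_l$, so that $L'\le L$. Define

$$
\phi(z):=\mathrm E\Big[\sum_{t=1}^{L'}\varphi_t(x_1)\varphi_t(x_2)F_z(x_1,x_2)\Big],\qquad H(z):=2L'+\operatorname{Re}\phi(z).
$$

By (7), (9) and dominated convergence, $\phi$ is holomorphic in the upper half-plane. The kernel $\sum_t\varphi_t(x_1)\varphi_t(x_2)$ has second moment $L'$. Hence Lemma 3 gives $|\phi(z)|\le C\sqrt{cL}/s$ on $\mathcal D$.

The harmonic function $H$ is the trace, on this span, of the quadratic form $2\|g\|_2^2+q_z(g)$. By (15), that form is positive semidefinite for $z\in\mathcal D$. It follows that $H\ge0$ on $\mathcal D$ and that

$$
n\,\mathrm E\|Z_{z_l}(g_l)\|_F^2\le H(z_l).
$$

Harnack's inequality on the disc of radius $\eta/2$ about $z_l$ gives $H(z_l)\le3H(z)$ for $|z-z_l|\le\eta/4$.

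Let $\rho:=2L\eta$ and $\psi(z):=1-(z-z_{l_0})^2/\rho^2$. Let $\mathcal I$ be the horizontal segment from $z_{l_0}-\rho$ to $z_{l_0}+\rho$. On $\mathcal I$ we have $0\le\psi\le1$, with $\psi\ge1/2$ within distance $\eta/4$ of each $z_l$ in the sum. Thus

$$
\sum_lH(z_l)\le\frac{12}\eta\int_{\mathcal I}\psi H\,dz\le\frac{12}\eta\Big(4L\rho+\Big|\int_{\mathcal I}\psi\phi\,dz\Big|\Big).
$$

Move the last integral to the upper semicircle with diameter $\mathcal I$, which lies in $\mathcal D$. There $|\psi(z)|\le2s/\rho$, so the integral is at most $C\sqrt{cL}$ in modulus. The sum is at most $C(L^2+\sqrt{cL}/\eta)$, and $1/\eta\le L^{3/2}$. □

We now return to the estimator. Let $\widehat G:=(\widehat\Sigma-zI)^{-1}$, $\widehat u_i:=\widehat Gy_i/(1-h_i(z))$ and

$$
\mathcal M(z):=\frac1n\sum_i\widehat u_i\widehat u_i^*-\widehat G\Sigma\widehat G^*.
$$

By (3),

$$
\ell_j(z)-d_j=|\widehat\lambda_j-z|^2\;\widehat p_j'\mathcal M(z)\widehat p_j. \tag{18}
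$$

For fixed $x$, put $g_z(x):=\mathrm E\|G_1x\|^2=x'(\operatorname{Im}\mathrm EG_1)x/s$. Finally, let $W(z):=\mathcal M(z)-Z_z(g_z)$.

**Lemma 5.** *For any $k$ and any $z\in\mathcal D$ with $s=\eta$,*

$$
\mathrm E\|W(z)\|_{\rm tr}\le4\varepsilon\,\mathrm Eg_z(x_1)+Ck\,n^{-1/2}\eta^{-5/2}.
$$

*Proof.* Let $u_i:=G_ix_i$. With $g=g_z$, we have $\|u_iu_i^*-U_i\|_{\rm tr}=|\,\|u_i\|^2-g_z(x_i)|$. By Lemma 1, applied conditionally on $x_i$, its expectation is at most $2\varepsilon\,\mathrm Eg_z(x_1)$. So, in expected trace norm, $Z_z(g_z)$ is within $4\varepsilon\,\mathrm Eg_z(x_1)$ of

$$
\frac1n\sum_i(u_iu_i^*-G_i\Sigma G_i^*).
$$

Next, $\widehat\Sigma-S_i=x_ix_i'/n-\bar x\bar x'$ has expected trace norm at most $Ck/n$. The resolvent identity gives

$$
\mathrm E\|\widehat G\Sigma\widehat G^*-G_i\Sigma G_i^*\|_{\rm tr}\le Ck/(n\eta^3).
$$

It remains to compare $\widehat u_i$ with $u_i$. Let $\bar x_{(i)}$ be the mean of the other observations, and let $\widehat G_i:=(\widehat\Sigma_{(i)}-zI)^{-1}$. Then $y_i=\nu(x_i-\bar x_{(i)})$, $\widehat\Sigma_{(i)}=S_i-\nu\bar x_{(i)}\bar x_{(i)}'$ and $\widehat u_i=\widehat G_iy_i$. Hence

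$$
\widehat u_i-u_i=\nu(\widehat G_i-G_i)x_i-\nu\widehat G_i\bar x_{(i)}-u_i/n.
$$

The matrix $\widehat G_i-G_i$ is independent of $x_i$ and has rank at most one. Its norm is at most $\min\{2/\eta,\|\bar x_{(i)}\|^2/\eta^2\}$, so its squared Frobenius norm is at most $2\|\bar x_{(i)}\|^2/\eta^3$. It follows that $\mathrm E\|\widehat u_i-u_i\|^2\le Ck/(n\eta^3)$. Both $\mathrm E\|u_i\|^2$ and $\mathrm E\|\widehat u_i\|^2$ are at most $Ck/\eta^2$. By Cauchy–Schwarz,

$$
\mathrm E\|\widehat u_i\widehat u_i^*-u_iu_i^*\|_{\rm tr}\le Ck\,n^{-1/2}\eta^{-5/2}.
$$

Adding the three errors, and using $n\eta\ge1$, proves the lemma. □

**Proof of Proposition 2.** Write $b:=\log n$, so that $|\check\lambda_j-d_j|\le b$. At most $n$ sample eigenvalues are nonzero. If $c>n^{1/40}b$, the left side is therefore at most $b^2/c\le r_{n,k}$. Assume now that $c\le n^{1/40}b$, in which case $r_{n,k}=cn^{-1/20}$. We bound the expected sum by $Ckr_{n,k}$.

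The indices with $\widehat\lambda_j\le L\eta$ contribute at most $kb^2L^2\eta^2\le Ckb^2n^{-1/10}$. Since $0\preceq\widehat\Sigma\preceq S$, (7) gives $\mathrm E\operatorname{tr}\widehat\Sigma^2\le\mathrm E\operatorname{tr}S^2\le2Kck$. So the indices with $\widehat\lambda_j>T$ contribute at most $Cckb^2n^{-1/18}$. Both amounts are at most $Ckr_{n,k}$.

For each remaining index, $l:=\lceil\widehat\lambda_j/\eta\rceil$ lies in one of the blocks

$$
\{\kappa L+1,\dots,(\kappa+1)L\},\qquad\kappa\text{ an integer},\quad1\le\kappa\le T/(L\eta),
$$

and $|\widehat\lambda_j-z_l|^2\le2\eta^2$. Write $Z_l:=Z_{z_l}(g_{z_l})$. Capping at $b$ cannot increase the error, so (18) gives

$$
|\check\lambda_j-d_j|\le2\eta^2|\widehat p_j'Z_l\widehat p_j|+\min\{b,\ 2\eta^2|\widehat p_j'W(z_l)\widehat p_j|\}.
$$

The $\widehat p_j$ are orthonormal. Hence these indices contribute at most

$$
8\eta^4\sum_l\min\{l\eta,1\}^2\,\mathrm E\|Z_l\|_F^2+4b\eta^2\sum_l\mathrm E\|W(z_l)\|_{\rm tr}, \tag{19}
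$$

where $l$ runs over the blocks, which contain at most $2T/\eta$ integers in all.

For every real $\lambda$, $\sum_l|\lambda-z_l|^{-2}\le C/\eta^2$. Thus $\sum_l\mathrm Eg_{z_l}(x_1)\le Ck/\eta^2$. By Lemma 5 and (10), the second term of (19) is at most $CbkTn^{-1/5}\le Ckn^{-1/20}$.

In the first term, $l>L\ge\sqrt c$, so $k\eta/|z_l|\le k/l\le\sqrt{nk}$. Then (7) and (11) give $\|g_{z_l}\|_2\le C\sqrt{nk}/(l\eta^2)$. On block $\kappa$, therefore,

$$
\min\{l\eta,1\}^2\|g_{z_l}\|_2^2\le Cnk\,\eta^{-2}\min\{1,(\kappa L\eta)^{-2}\}.
$$

Since $Z_z(g)$ is linear in $g$, Lemma 4 applies to each block after rescaling. The first term of (19) is thus at most

$$
Ck\sqrt c\,(L\eta)^2\sum_{\kappa\ge1}\min\{1,(\kappa L\eta)^{-2}\}\le Ck\sqrt c\,L\eta\le Ck\sqrt c\,n^{-1/20}.\qquad\square
$$

**Proof of Proposition 3.** The equality follows from (2). By Proposition 2, the indices with $\widehat\lambda_j>\delta$ contribute at most $Ck\delta^{-2}r_{n,k}$ to $\mathrm E\|\check\Sigma_\delta-\Sigma^\circ\|_F^2$.

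For the others, let $\Phi:=\sum_jf_j$ and $d_f:=\sum_jf_jd_j/\Phi\in[0,\sqrt K]$. We compare $\check\lambda_0$ with $d_f$, and then $d_f$ with the oracle.

By (18), $\Phi|\check\lambda_0-d_f|\le\eta^2|\operatorname{tr}\mathcal M(z_0)|$. Now

$$
\operatorname{tr}Z_{z_0}(g_{z_0})=\frac1n\sum_ig_{z_0}(x_i)-\mathrm Eg_{z_0}(x_1),
$$

and $\|g_{z_0}\|_2\le Ck/\eta^2$. Also, $\varepsilon\le C/(\sqrt n\,\eta)$ at $z_0$. Lemma 5 therefore gives $\mathrm E[\Phi|\check\lambda_0-d_f|]\le Ck/(\sqrt n\,\eta)$. Each index with $\widehat\lambda_j\le\delta$ has $f_j\ge\eta^2/2$, so there are at most $2\Phi/\eta^2$ of them. As $|\check\lambda_0-d_f|\le\log n$,

$$
\mathrm E\sum_{\widehat\lambda_j\le\delta}(\check\lambda_0-d_f)^2\le\frac{Ck\log n}{\sqrt n\,\eta^3}\le Ck\,r_{n,k}\log n.
$$

Next, $\sum_{0<\widehat\lambda_j\le\delta}(d_f-d_j)^2\le KN_\delta$. If the null space has dimension $k_0>0$, let $d_0$ be the oracle's value there. We have $k_0\le\Phi$ and $\Phi(d_f-d_0)=\sum_{\widehat\lambda_j>0}f_j(d_j-d_0)$. Hence

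$$
k_0(d_f-d_0)^2\le K\sum_{\widehat\lambda_j>0}f_j\le K(N_\delta+k\eta^2/\delta^2).
$$

Since $\eta^2\le r_{n,k}$, these bounds prove the result. □

**Proof of Proposition 4.** Let $N$ count the eigenvalues of $S$ in $(0,\delta]$. The matrix $\widehat\Sigma=S-\bar x\bar x'$ has at least as many zero eigenvalues as $S$. By interlacing, it has at most one more eigenvalue in $[0,\delta]$. Thus $N_\delta\le N+1$.

Put $\Psi_i:=\delta\operatorname{tr}(S_i+\delta I)^{-1}$ and $t_i:=(1+x_i'(S_i+\delta I)^{-1}x_i/n)^{-1}$. Since $S_i\preceq S$, we have $\Psi_i\ge N/2$. Since $S$ has rank at most $n$,

$$
\sum_it_i=n-\operatorname{tr}[S(S+\delta I)^{-1}]\ge N/2.
$$

The matrix $(\delta/\Psi_i)(S_i+\delta I)^{-1}$ is a convex combination of projections $vv'$ and is independent of $x_i$. Jensen's inequality and the density bound give

$$
\mathrm E_it_i\le K\int_{\mathbb R}\frac{du}{1+\Psi_iu^2/(n\delta)}=\pi K\sqrt{n\delta/\Psi_i}.
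$$

Therefore $\mathrm E(N/2)^{3/2}\le\sum_i\mathrm E[\Psi_i^{1/2}t_i]\le\pi Kn^{3/2}\delta^{1/2}$, and $\mathrm EN\le Cn\delta^{1/3}$. Substitution in Proposition 3 gives the second claim. □

**Proof of Proposition 5.** We construct two designs with the same law of $\widehat\Lambda$. In both, $\widehat\Sigma$ is nonsingular almost surely and the moment and density conditions hold with $K=7$.

In the first design, $x=\sqrt\xi\,w$. Here $w\sim\mathrm N(0,I_k)$, and $\xi$ is independent of $w$ and uniform on $\{1/2,3/2\}$. Then $\Sigma=I_k$ and every $d_j=1$. Let $\Xi:=\operatorname{diag}(\xi_1,\dots,\xi_n)$, and let $M_n$ be the de-meaning matrix. Collect the $k$ nonzero eigenvalues of $\Xi^{1/2}M_n\Xi^{1/2}$ in a diagonal matrix $\Delta$. By interlacing, they lie in $[1/2,3/2]$, and all but at most one equal $1/2$ or $3/2$. By rotational invariance, $n\widehat\Sigma$ is distributed as $Y'\Delta Y$, where $Y$ is a $k\times k$ standard normal matrix independent of $\Delta$.

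In the second design, draw $\Delta$ once from this law and then sample from $\mathrm N(0,\Delta)$. Now $n\widehat\Sigma$ is distributed as $\Delta^{1/2}YY'\Delta^{1/2}$, which has the same eigenvalues as $Y'\Delta Y$. In this design, $\mathrm E[\widehat\Sigma\mid\Delta]=\nu\Delta$, so

$$
\mathrm E\sum_j(d_j-1)(\widehat\lambda_j-\nu)=\mathrm E\operatorname{tr}[(\Delta-I)(\widehat\Sigma-\nu I)]=\nu\,\mathrm E\|\Delta-I\|_F^2\ge\frac{\nu(k-1)}4.
$$

Also $\mathrm E\sum_j(\widehat\lambda_j-\nu)^2\le Ck$. By Cauchy–Schwarz, there is an absolute $c_0>0$ such that

$$
4c_0k\le\mathrm E\sum_j(d_j-1)^2\le2\,\mathrm E\sum_j(D_{jj}-1)^2+2\,\mathrm E\sum_j(D_{jj}-d_j)^2.
$$

Since $D$ depends only on $\widehat\Lambda$, the first expectation on the right equals the excess risk in the first design, by (2). The second is an average of excess risks over the distributions $\mathrm N(0,\Delta)$. At least one of these excess risks is therefore $c_0k$ or more. □
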